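# Asymptotically exact inference from weighted sums of periodograms when the tails are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a weighted sum of periodograms of a linear process can be calibrated from the sample itself, whether the variance is finite or not. The i.i.d. innovations satisfy a Feller type condition of order $p\in(1,2]$ and need not belong to any domain of attraction. The filter has regular coefficients and memory parameter $-1/2<d<1-1/p$. The weights add up to zero and satisfy a negligibility condition in the lag domain. We prove that the rank of the sum among the statistics obtained by shifting its lag window is asymptotically uniform, uniformly over the innovation laws. Under the usual local smoothness of the spectrum and an undersmoothing condition depending on $p$, this gives a local Whittle confidence interval for $d$ with asymptotically exact coverage. Its length has the order of the unknown estimation error. No tail index, convergence rate or subsample size is used in its computation. The proof rests on a Bartlett type approximation that needs no second moments, and on an infinitely divisible approximation of circulant quadratic forms.

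*Keywords:* Bartlett approximation; infinite variance; linear process; local Whittle estimator; quadratic forms; stochastic compactness.

## 1. Introduction

Let $X_t=\sum_{k\ge0}a_k\zeta_{t-k}$, $t\in\mathbb Z$, be a linear process with i.i.d. innovations. Put $A(u)=\sum_{k\ge0}a_ke^{-iku}$ and $f=|A|^2/(2\pi)$. If the variance is finite, $f$ is proportional to the spectral density. We take the sample size $n$ odd, discarding one observation if necessary, and write $\nu=(n-1)/2$, $u_j=2\pi j/n$, $f_j=f(u_j)$ and $I_j=(2\pi n)^{-1}|\sum_{t=1}^ne^{itu_j}X_t|^2$. This paper is about inference based on the sums

$$S_{n,X}=\sum_{j=1}^{\nu}b_j\frac{I_j}{f_j},\qquad \sum_{j=1}^\nu b_j=0, \tag{1.1}$$

where the real weights $b_j=b_{n,j}$ depend on $n$ and are not all zero. Whittle and local Whittle scores lead to such sums, as do self-normalized kernel estimates. The weights add up to zero because the scale of the innovations has been eliminated.

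When $E\zeta_0^4<\infty$, Giraitis and Koul [10], building on Robinson [18], proved that weighted sums of periodograms are asymptotically normal as soon as

$$\max_j|b_j|=o\Big(\big(\textstyle\sum_jb_j^2\big)^{1/2}\Big). \tag{1.2}$$

Their theorem covers short, long and negative memory, and it supplies critical values for (1.1).

For infinite variance the situation is different. Limit laws were obtained for sample autocorrelations by Davis and Resnick [6], for Whittle estimators by Mikosch *et al.* [16] and Kokoszka and Taqqu [14], and for integrated periodograms by Klüppelberg and Mikosch [13] and Can, Mikosch and Samorodnitsky [3]. These works use fixed weight functions and innovations attracted to a stable law. Both the rate and the limit depend on the unknown tail.

The usual resampling methods do not remove this difficulty. The frequency domain bootstraps of Franke and Härdle [9] and Dahlhaus and Janas [5] reproduce a Gaussian limit. The ordinary bootstrap fails under infinite variance already for the mean; see Athreya [1]. Valid methods exist for particular problems with regularly varying tails, such as subsampling for the mean (Jach, McElroy and Politis [11]) and bootstraps for autoregressive sieves (Cavaliere, Georgiev and Taylor [4]).

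We give one procedure for (1.1) that is asymptotically exact for finite variance, for regularly varying tails, and for tails attracted to no law at all. To our knowledge no such procedure has been available for weights depending on $n$. Define the lag window of the weights and the circular autocovariances of the whitened sample,

$$B(h)=\sum_{j=1}^\nu b_j\cos(hu_j),\qquad \hat r(h)=\sum_{j=1}^\nu\frac{I_j}{f_j}\cos(hu_j),\qquad h\in\mathbb Z_n .$$

Sliding the window along the lags gives the statistics

$$S_{n,l}=\frac4n\sum_{h=1}^{\nu}B(h)\,\hat r(h+l)=\sum_{j=1}^\nu b_j^{(l)}\frac{I_j}{f_j},\qquad l\in\mathbb Z_n, \tag{1.3}$$

where

$$b_j^{(l)}=\operatorname{Re}(\beta_je^{ilu_j}),\qquad \beta_j=\frac4n\sum_{h=1}^\nu B(h)e^{ihu_j}.$$

Fourier inversion shows that $S_{n,0}=S_{n,X}$. All $n$ statistics are obtained by fast Fourier transforms. Our main result, Theorem 2.1, says that under the assumptions below

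$$P_n:=n^{-1}\#\{l\in\mathbb Z_n:S_{n,l}\le S_{n,X}\}\to_D \text{Uniform}(0,1). \tag{1.4}$$

It does not require $S_{n,X}$ to have a limit distribution. Section 3 allows $f$ to be estimated and constructs the confidence interval for the memory parameter.

For weights write $|b|_q=(\sum_j|b_j|^q)^{1/q}$. For functions on $\mathbb Z_n$ write $\|c\|_r=(n^{-1}\sum_h|c(h)|^r)^{1/r}$. Let $\chi(y)=y^2\wedge1$ and $H(x)=E\chi(\zeta_0/x)$.

**Assumptions.** Fix $p\in(1,2]$ and $C_0\ge1$.

**(A)** $E\zeta_0=0$, $E|\zeta_0|=1$, and $H(\lambda x)\le C_0\lambda^{-p}H(x)$ for all $\lambda,x\ge1$. The law of $\zeta_0$ may change with $n$.

**(B)** The filter does not depend on $n$. For some $-1/2<d<1-1/p$ and $C<\infty$,

$$|a_k|+\sum_{i\ge k}|a_{i+1}-a_i|\le Ck^{d-1}\quad(k\ge1),\qquad |A(u)|\ge C^{-1}u^{-d}\quad(0<u\le\pi).$$

**(C)** $\sum_jb_j=0$ and $\|B\|_1=o(\|B\|_p)$.

Assumption (A) is a quantitative form of Feller's condition of stochastic compactness [8], and $E|\zeta_0|=1$ only fixes the scale. With a suitable $C_0$, it holds for every centred nondegenerate law with finite variance. It also holds for tails regularly varying with index $-\alpha<-p$, and whenever $P(|\zeta_0|>x)\asymp x^{-p}$ with $p<2$. Since the law may change with $n$, our theorems hold uniformly over all laws satisfying (A).

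The restriction $d<1-1/p$ in (B) makes the series $X_t$ converge. Indeed, $E|\zeta_0|^r<\infty$ and $\sum|a_k|^r<\infty$ for $r<p$ close to $p$.

Assumption (C) replaces (1.2). It is stronger than (1.2), but it holds for the usual weights. Let $\Upsilon=\sum_{j=0}^\nu|b_{j+1}-b_j|$, with $b_0=b_{\nu+1}=0$. Summation by parts and the Hausdorff–Young inequality give, for $0<|h|\le\nu$,

$$|B(h)|\le|b|_1\wedge\frac{Cn\Upsilon}{|h|},\qquad \|B\|_1\le C\Upsilon\log\Big(2+\frac{|b|_1}{\Upsilon}\Big),\qquad \|B\|_p\ge\tfrac12|b|_{p/(p-1)}. \tag{1.5}$$

So (C) holds, for example, for centred kernel weights of bounded variation spread over $m\to\infty$ frequencies. For them $\|B\|_1=O(\log m)$ and $\|B\|_p\ge C^{-1}m^{1-1/p}$.

The idea of obtaining a reference distribution by shifting is not new. Toroidal shifts were used to test independence of two point patterns by Lotwick and Silverman [15]. The closest method in spectral analysis is the orthogonal sample of Subba Rao [19], which shifts in frequency and relies on a Gaussian limit. The one-sided lag shift (1.3) preserves the set of coefficients of the quadratic form. We show that asymptotically this set determines its law, whatever the tails.

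Below, limits are taken as $n\to\infty$ through odd values, $n$ is large, and $C$ denotes constants that do not depend on $n$. We write $Z_n\asymp_pz_n$ if both $Z_n/z_n$ and $z_n/Z_n$ are $O_p(1)$.

## 2. Asymptotic exchangeability of $S_{n,X}$ and its shifts

We first define the scale of $S_{n,X}$, which enters the analysis but not the procedure. Choose $\kappa=\kappa_n$ with $nH(\kappa)=1$, and put

$$\xi_t=\zeta_t/\kappa,\qquad \eta_t=|\xi_t|\wedge1,\qquad\text{so that } nE\eta_0^2=1 .$$

For a real function $c$ on $\mathbb Z_n$ let

$$T(c)=\sum_{1\le s<t\le n}c(t-s)\xi_s\xi_t,\qquad N(c)=n\sum_{h\in\mathbb Z_n}E\chi\big(c(h)\eta_1\eta_2\big).$$

Note that $N(c)\le\|c\|_2^2$ and $N(c+c')\le2N(c)+2N(c')$. Choose $\sigma=\sigma_n$ with $N(B/\sigma)=1$, and set $s_n=2\kappa^2\sigma/n$. Existence of $\kappa$ and $\sigma$ is shown in Proposition 2.1.

**Theorem 2.1.** *Suppose (A), (B) and (C) hold.*

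*(i) We have $C^{-1}\|B\|_p\le\sigma\le\|B\|_2$ and $S_{n,X}/s_n=T(B/\sigma)+o_p(1)$. This sequence is tight and all its weak limit points are infinitely divisible.*

*(ii) Fix $R\ge1$. Let $L_1,\dots,L_R$ be independent, uniform on $\mathbb Z_n$ and independent of the data. Then the vectors*

$$s_n^{-1}(S_{n,X},S_{n,L_1},\dots,S_{n,L_R})$$

*are tight. Every weak limit point is exchangeable, and its coordinates are almost surely distinct and nonzero.*

*(iii) The convergence (1.4) holds.*

The proof uses two lemmas, which are proved afterwards. The first removes the filter. Define

$$W_j=\frac{1}{\kappa\overline{A(u_j)}}\sum_{t=1}^ne^{itu_j}X_t,\qquad w_j=\sum_{t=1}^ne^{itu_j}\xi_t,\qquad\text{so that }\ \frac{I_j}{f_j}=\frac{\kappa^2}{n}|W_j|^2 .$$

Under four moments, Giraitis and Koul [10] observed that the error of the Bartlett approximation is controlled by the weights alone and is typically far smaller than $|b|_2$. Bounds for integrated periodograms are in Bhansali, Giraitis and Kokoszka [2]. We need this extra room, because for heavy tails $\sigma$ can be far smaller than $|b|_2$ too.

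**Lemma 2.1.** *Suppose (A) and (B) hold, $2\le q<\infty$ and $qd<1$. Then $\sum_{t=1}^n\xi_t^2\asymp_p1$ and, uniformly over all nonrandom real weights $b_j$,*

$$\sum_jb_j\big(|W_j|^2-|w_j|^2\big)=O_p(|b|_q), \tag{2.1}$$

$$\sum_jb_j|w_j|^2=\Big(\sum_jb_j\Big)\sum_{t=1}^n\xi_t^2+O_p(|b|_2), \tag{2.2}$$

$$\Big(\sum_jb_j^2|W_j|^4\Big)^{1/2}=O_p(|b|_2). \tag{2.3}$$

The second lemma describes the law of $T(c)$. Call $c$ a *kernel* if $c(-h)=c(h)$ and $c(0)=0$. Let $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/n$, and put $\delta=1/\log(1/\varepsilon)$. Let $\xi_t'$ be i.i.d. with the law of $\xi_0$ given $|\xi_0|\le\delta$, and let $x_t=\xi_t'-E\xi_t'$. With $V=\sum_{h=1}^nc(h)\xi_h$, define the finite measure

$$\mathcal L_c=\frac n2\sum_{h\in\mathbb Z_n}P\big(c(h)x_1x_2\in\cdot\,\big)+nP\big(\xi_0V\in\cdot\,,\ |\xi_0|>\delta\big). \tag{2.4}$$

The first part treats the products of small innovations as independent. The second part groups all products that contain a given large innovation. The measure $\mathcal L_c$ has mean zero, and it does not change when the values of $c$ are rearranged.

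**Lemma 2.2.** *Suppose (A) holds, and let $c=c_n$ be kernels with $\|c\|_1=O(\varepsilon)$ and $N(c)=O(1)$.*

*(a) For every real $\theta$,*

$$Ee^{i\theta T(c)}-\exp\int(e^{i\theta y}-1)\,\mathcal L_c(dy)\to0 .$$

*(b) The sequence $T(c)$ is tight. If $N(c)\to0$, then $T(c)=o_p(1)$.*

*(c) If $N(c)\ge1/2$, then $\limsup_nP(|T(c)|\le z)\le Cz^{p/4}$ for $0<z\le1$, where $C$ depends only on $p$ and $C_0$.*

**Proof of Theorem 2.1.** The upper bound on $\sigma$ follows from $N(c)\le\|c\|_2^2$, and the lower bound from Proposition 2.1(c) below.

Choose $r\in(1,p)$ with $d<1-1/r$, and let $q=r/(r-1)$. By the Hausdorff–Young inequality, $|b^{(l)}|_q\le4\|B\|_r$ for all $l$. By Hölder's inequality and (C), $\|B\|_r=o(\|B\|_p)=o(\sigma)$.

Let $c^+(h)=B(h)/\sigma$ for $1\le h\le\nu$, and $c^+=0$ elsewhere on $\mathbb Z_n$. Then $N(c^+)=1/2$ and $\varepsilon:=\|c^+\|_1+1/n\to0$. The function

$$c_l(h)=c^+(h-l)+c^+(-h-l)$$

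is even. Its sum is zero, because $B(0)=\sum_hB(h)=0$. Fourier inversion therefore gives $\sigma c_l(h)=\sum_jb_j^{(l)}\cos(hu_j)$. By (2.1), with a remainder whose probability bound is uniform in $l$,

$$S_{n,l}/s_n=T(c_l)+c^+(-l)\sum_{t=1}^n\xi_t^2+o_p(1). \tag{2.5}$$

For $l=0$ the middle term vanishes and $c_0=B/\sigma$. So (i) follows from Lemma 2.2(a) and (b). For $l=L_r$ the middle term is $o_p(1)$, because $E|c^+(-L_r)|\le\varepsilon$.

To prove (ii), we make the shifted windows disjoint. Put $L_0=0$ and $\Gamma=\{h:|c^+(h)|>\sqrt\varepsilon\}$, so that $|\Gamma|\le n\sqrt\varepsilon$. Let $\Gamma_0$ consist of those $h\in\Gamma$ for which none of the equations

$$h+L_r=h'+L_{r'}\quad(r\ne r'),\qquad h+L_r=-(h'+L_{r'})$$

holds with $h'\in\Gamma$ and $0\le r,r'\le R$. The second equation is impossible when $r=r'=0$. In every other case the relevant variable $L_r\mp L_{r'}$ is uniform, because $n$ is odd. Hence $P(h\notin\Gamma_0)\le2(R+1)^2\sqrt\varepsilon$ for $h\in\Gamma$, and

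$$EN\big(c^+1_{\Gamma_0^c}\big)\le\varepsilon^{3/2}+C\sqrt\varepsilon .$$

Call the vector of shifts *good* if $N(c^+1_{\Gamma_0^c})\le\varepsilon^{1/4}$. This event has probability tending to one.

Fix any sequence of good vectors. Define $c_r^\circ$ as $c_{L_r}$, with $c^+1_{\Gamma_0}$ in place of $c^+$. Since $T(c)$ does not involve $c(0)$, Lemma 2.2(b) gives $T(c_{L_r})=T(c_r^\circ)+o_p(1)$.

The $2(R+1)$ sets $\pm(\Gamma_0+L_r)$ are pairwise disjoint. Thus the kernel $\sum_r\theta_rc_r^\circ$ takes each value $\theta_rc^+(h)$, $h\in\Gamma_0$, $0\le r\le R$, twice, and is zero elsewhere. Its measure (2.4) is therefore a symmetric function of $(\theta_0,\dots,\theta_R)$. By Lemma 2.2(a) and (b), the vector $(T(c_r^\circ))_{r\le R}$ is tight, and permuting the arguments of its characteristic function changes that function by $o(1)$.

Moreover, $N(c_r^\circ)\to1$ and $N(c_r^\circ-c_{r'}^\circ)\to2$ for $r\ne r'$. So Lemma 2.2(c) applies to each coordinate and to each difference of coordinates. These conclusions hold along every sequence of good vectors, so they survive averaging over the shifts. This proves (ii).

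Finally, by (ii),

$$EP_n^R=P\big(S_{n,L_r}\le S_{n,X},\ r=1,\dots,R\big)\to\frac1{R+1}$$

for every $R$. These are the moments of the uniform law, which proves (iii). $\square$

We prepare the proofs of the lemmas with some inequalities. Let $\psi(y)=\chi(y)+2(|y|-1)^+$. This function is convex and satisfies

$$\psi(y+z)\le2\psi(y)+2\psi(z),\qquad \psi(y+z)\le\psi(y)+\psi'(y)z+2\psi(z),\qquad |e^{iy}-1-iy|\le2\psi(y).$$

By the second inequality, $E\psi(\sum D_t)\le2\sum E\psi(D_t)$ for martingale differences $D_t$. Using this once and twice, we get for independent centred $Z_t$

$$E\psi\Big(\sum_tZ_t\Big)\le2\sum_tE\psi(Z_t),\qquad E\psi\Big(\sum_{s<t}c_{st}Z_sZ_t\Big)\le4\sum_{s<t}E\psi(c_{st}Z_sZ_t). \tag{2.6}$$

We also use $E|Z|\le(E\psi(Z))^{1/2}+E\psi(Z)$. Put

$$\Lambda(y)=nE\chi(y\eta_0),\qquad M(y)=\sum_hE\chi\big(yc(h)\eta_0\big)=\frac1n\sum_h\Lambda(y|c(h)|).$$

Then $N(c)=nEM(\eta_0)$. Since $M(\eta_0)\ge\eta_0^2M(1)$, we have $M(1)\le N(c)$.

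**Proposition 2.1.** *Under (A) there is $\gamma_0\in(0,1)$, depending only on $p$ and $C_0$, such that the following hold for large $n$.*

*(a) $H(1)\ge\gamma_0$, the numbers $\kappa$ and $\sigma$ exist, and $1\le\kappa\le Cn$. Moreover,*

$$E\psi(z\xi_0)\le CE\chi(z\xi_0)\quad(0\le z\le\kappa),\qquad nE\psi(\xi_0/\lambda)\le C\lambda^{-p}\quad(\lambda\ge1).$$

*(b) For $\lambda\ge1$ and $y\ge0$,*

$$\Lambda(\lambda y)\ge\gamma_0\big(\lambda^p\Lambda(y)\wedge n\big),\qquad M(\lambda y)\ge\gamma_0\big(\lambda^pM(y)\wedge1\big).$$

*(c) If $N(c)=O(1)$, then $\max|c|\le C\kappa$, $\|c\|_p\le C$, and*

$$\sum_hE\psi\big(yc(h)\eta_0\big)\le CM(y)\le Cy^pN(c),\qquad0\le y\le1 .$$

**Proof.** (a) For $x\ge1$,

$$E(|\zeta_0|/x-1)^+\le\int_1^\infty H(\lambda x)\,d\lambda\le \frac{C_0H(x)}{p-1}.$$

Thus $E\psi(\zeta_0/x)\le CH(x)$. By Jensen's inequality, $1\le E\psi(\zeta_0)\le CH(1)$. As $H$ is continuous and $H(x)\le C_0x^{-p}$, the claims on $\kappa$ and the two displayed bounds follow. The function $\lambda\mapsto N(\lambda B)$ is continuous and increases from $0$ to at least $nP(\zeta_0\ne0)^2\ge n\gamma_0^2$. So $\sigma$ exists.

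(b) We have $\Lambda(y)=y^2$ for $y\le1$ and $\Lambda(y)=nH(\kappa/y)$ for $y\ge1$. Hence (A) gives

$$\Lambda(\lambda y)\ge C_0^{-1}\lambda^p\Lambda(y)\qquad\text{if }\lambda y\le\kappa. \tag{2.7}$$

If $\lambda y>\kappa$, then $\Lambda(\lambda y)\ge nH(1)$. This proves the first bound, and averaging over $h$ gives the second.

(c) If $|c(h)|=\lambda\kappa$ with $\lambda\ge1$, then by (b)

$$N(c)\ge E\Lambda\big(\lambda(|\zeta_0|\wedge1)\big)\ge\gamma_0(\lambda^p\wedge n)H(1).$$

So $\lambda\le C$. For $z\le\kappa$ and $y\le1$, part (a) and (2.7) give $nE\psi(z\eta_0)\le C\Lambda(z)$ and $\Lambda(yz)\le Cy^p\Lambda(z)$. Both bounds extend to $z\le C\kappa$, because $\psi$ and $\chi$ grow at most quadratically under dilation. They imply the display in (c). Taking $y=1/z$ gives $|c(h)|^p\le1+C\Lambda(|c(h)|)$, whence $\|c\|_p\le C$. $\square$

**Proof of Lemma 2.1.** Let $\tau_k(u)=\sum_{i\ge k}a_ie^{\mathrm{i}iu}/\overline{A(u)}$, $k\ge1$, be the normalized tail of the series $\overline{A(u)}$. Summation by parts and (B) give $|\tau_k(u)|\le C(ku)^{d-1}$. If $ku<1$, we bound the terms with index at most $1/u$ by their moduli instead. Together these give $|\tau_k(u)|\le C\varphi(ku)$, where

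$$\varphi(y)=y^{\min(d,-1/4)}\quad(y\le1),\qquad\varphi(y)=y^{d-1}\quad(y>1).$$

The function $\varphi$ is decreasing and square integrable. Collecting the coefficient of each innovation, we obtain $W_j=w_j+e_j$ with $e_j=\sum_{s\le n}r_{js}\xi_s$ and

$$r_{js}=e^{isu_j}\big\{\tau_{1-s}(u_j)1(s\le0)-\tau_{n+1-s}(u_j)\big\}.$$

Choose $\vartheta\in(d\vee0,1/q)$. Comparing sums with integrals gives

$$\frac1n\sum_{-n<s\le n}|r_{js}|\le Cj^{\vartheta-1},\qquad\frac1n\sum_{-n<s\le n}|r_{js}|^2\le\frac Cj,\qquad|r_{js}|\le C\Big(\frac{j|s|}n\Big)^{d-1}\ \ (s\le-n). \tag{2.8}$$

We now truncate. Fix $K\ge1$ and $g\in(1/p,1-d)$. Let $\lambda_s=K$ for $-n<s\le n$ and $\lambda_s=K(|s|/n)^g$ for $s\le-n$. Write $\xi_s1(|\xi_s|\le\lambda_s)=\hat\xi_s+\mu_s$ with $E\hat\xi_s=0$. By Proposition 2.1(a),

$$nP(|\xi_s|>\lambda_s)\le C\lambda_s^{-p},\qquad n|\mu_s|\le C\lambda_s^{1-p},\qquad nE\hat\xi_s^2\le C\lambda_s^{2-p}.$$

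The probability that the truncation changes some variable is at most $CK^{-p}$. It therefore suffices to prove (2.1)–(2.3) for the truncated variables, with constants depending on $K$. This argument also gives $\sum_{t=1}^n\xi_t^2=O_p(1)$.

Since $\mu_t$ is constant on $1\le t\le n$, we now have $w_j=\sum_te^{itu_j}\hat\xi_t$ and $E|w_j|^4\le C$. The choice of $g$ gives $d+g(1-p)<0$ and $2d-1+g(2-p)<0$. So (2.8) yields

$$|Ee_j|\le Cj^{\vartheta-1},\qquad\sum_s|r_{js}|^2E\hat\xi_s^2\le C/j,\qquad E|e_j|^2\le C/j. \tag{2.9}$$

The left side of (2.1) equals $\sum_jb_j|e_j|^2+2\operatorname{Re}\sum_jb_j\bar w_je_j$, and

$$\sum_jb_j\bar w_je_j=\sum_jb_j\bar w_jEe_j+\sum_{t=1}^nQ_{tt}\hat\xi_t^2+\sum_{t=1}^n\sum_{s\ne t}Q_{ts}\hat\xi_t\hat\xi_s,\qquad Q_{ts}=\sum_jb_je^{-itu_j}r_{js}.$$

By (2.8) and (2.9), the sum $\sum_j b_j|e_j|^2$ and the first two terms on the right have first absolute moment at most $C\sum_j|b_j|j^{\vartheta-1}\le C|b|_q$. By Parseval's identity in $t$, the last term has second moment at most

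$$\frac Cn\sum_sE\hat\xi_s^2\sum_{t=1}^n|Q_{ts}|^2=C\sum_jb_j^2\sum_s|r_{js}|^2E\hat\xi_s^2\le C\sum_j\frac{b_j^2}j\le C|b|_q^2 .$$

This proves (2.1).

The off-diagonal part of $\sum_j b_j|w_j|^2$ has variance at most $C|b|_2^2$, again by Parseval's identity. When no variable is truncated, $\sum\hat\xi_t^2=\sum\xi_t^2+O_p(1/n)$. This proves (2.2).

The left side of (2.3) is at most $2(\sum_j b_j^2|w_j|^4)^{1/2}+2\sum_j|b_j||e_j|^2$. By (2.9) this has mean at most $C|b|_2$.

Finally, for $\lambda\ge1$ the variable $\sum_t\chi(\lambda\xi_t)\le\lambda^2\sum_t\xi_t^2$ has mean $\Lambda(\lambda)\ge\gamma_0(\lambda^p\wedge n)$, and its variance does not exceed its mean. Chebyshev's inequality shows that $1/\sum_t\xi_t^2=O_p(1)$. $\square$

**Proof of Lemma 2.2.** We often use that $\varepsilon^a\delta^{-k}\to0$ for all $a,k>0$. Write

$$\xi_t=(1-\iota_t)\xi_t'+\iota_t\xi_t'',$$

where all variables are independent, $\iota_t$ is Bernoulli with mean $\varpi=P(|\xi_0|>\delta)$, and $\xi_t''$ has the law of $\xi_0$ given $|\xi_0|>\delta$. Take $\xi_t''=0$ if $\varpi=0$. Put $\mu=E\xi_t'$ and $z_t=\xi_t-x_t=\iota_t(\xi_t''-\xi_t')+\mu$. By Proposition 2.1(a),

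$$n\varpi\le\delta^{-2},\qquad n\varpi E|\xi_1''|+n|\mu|+nE|z_1|\le C/\delta,\qquad|x_t|\le2\delta,\qquad v:=nEx_1^2\le2. \tag{2.10}$$

Convexity gives $E\psi(yx_1)\le8E\psi(y\eta_0)$ for all $y$. Hence, by Proposition 2.1(c),

$$\sum_hE\psi\big(yc(h)x_1\big)\le Cy^p\quad(0\le y\le1),\qquad n\sum_hE\psi\big(c(h)x_1x_2\big)\le CN(c). \tag{2.11}$$

For a sequence $y=(y_t)$, write $T[y]=\sum_{s<t}c(t-s)y_sy_t$ and $V_s[y]=\sum_{t=1}^nc(t-s)y_t$. By (2.6) and (2.11), $V_s[x]$ and all its subsums have bounded first absolute moments.

*Proof of (a).* It suffices to take $\theta=1$.

*Step 1: separating the large innovations.* We have

$$T(c)=T[x]+\sum_sz_sV_s[x]+T[z].$$

By (2.10), $E|T[z]|\le C\varepsilon\delta^{-2}$. Also $\mu\sum_sV_s[x]=\mu\sum_hc(h)\sum_tx_t=O_p(\varepsilon/\delta)$. Since $V_s[x]$ does not involve $x_s$, we have $E|\sum_s\iota_s\xi_s'V_s[x]|\le C\delta^{-2}n^{-1/2}$. With $J=\{s:\iota_s=1\}$, it follows that

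$$T(c)=T[x]+\sum_{s\in J}\xi_s''V_s[x]+o_p(1). \tag{2.12}$$

Let $\Gamma=\{h:|c(h)|>\sqrt\varepsilon\}$, so that $|\Gamma|\le Cn\sqrt\varepsilon$. Take independent copies $(x^{(s)},\xi^{(s)})$, $1\le s\le n$, of the pair of sequences $(x,\xi)$. Put $x_t^\circ=x_t^{(s)}$ if $s$ is the smallest element of $J$ with $t-s\in\Gamma$. Put $x_t^\circ=x_t$ if there is no such $s$. Given $(\iota,\xi'')$, the sequences $x^\circ$ and $x$ have the same law. So we may substitute $x^\circ$ for $x$ in the leading terms of (2.12).

Each index $t$ is replaced with probability at most $|\Gamma|\varpi\le C\sqrt\varepsilon\delta^{-2}$. The forms $T[x^\circ]$ and $T[x]$ differ only in pairs that contain a replaced index. Applying (2.6) given $J$, and then (2.11), we get

$$E\psi(T[x^\circ]-T[x])\le C\sqrt\varepsilon\delta^{-2}.$$

For $s\in J$, the difference $V_s[x^\circ]-V_s[x^{(s)}]$ involves only indices $t$ with $t-s\notin\Gamma$, or with $t-s'\in\Gamma$ for another $s'\in J$. Therefore

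$$E\big\{\psi(V_s[x^\circ]-V_s[x^{(s)}])\,\big|\,s\in J\big\}\le\frac Cn\sum_{h\notin\Gamma}c(h)^2+C\sqrt\varepsilon\delta^{-2}\le C\sqrt\varepsilon\delta^{-2}.$$

In addition, $E|V_s[x^{(s)}]-V_s[\xi^{(s)}]|\le C\varepsilon/\delta$. In view of (2.10), we have shown that $T(c)$ has the law of

$$T[x]+\sum_{s=1}^n\iota_s\xi_s''V_s[\xi^{(s)}]+o_p(1).$$

The $n$ summands are i.i.d. and independent of $T[x]$. Since $n\varpi^2\to0$, the characteristic function of their sum differs by $o(1)$ from that of the compound Poisson law given by the second part of (2.4).

*Step 2: the small innovations.* Let $G(y)=1-Ee^{iyx_1}$, so that $|G(y)|\le2E\psi(yx_1)$. For $s<t$ put $y_{ts}=c(t-s)x_s$, and define

$$Y_t=\sum_{s<t}y_{ts},\qquad D_t=\sum_{s<t}G(y_{ts}),\qquad\Theta=\sum_tED_t .$$

By (2.11), $\Theta$ is bounded. It remains to prove that $Ee^{iT[x]}-e^{-\Theta}\to0$.

We use the principle of conditioning (Jakubowski [12]). It states that if $(Z_{nt},\mathcal F_{nt})$ is an adapted array and $\prod_tE(e^{iZ_{nt}}|\mathcal F_{n,t-1})$ tends in probability to a nonzero constant, then $E\exp(i\sum_tZ_{nt})$ tends to that constant. Here $T[x]=\sum_tx_tY_t$, and the product is $\prod_t(1-G(Y_t))$. Passing to subsequences along which $\Theta$ converges, it is enough to show

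$$\sum_tG(Y_t)-\Theta=o_p(1),\qquad\sum_t|G(Y_t)|^2=o_p(1). \tag{2.13}$$

We first check (2.13) with $D_t$ in place of $G(Y_t)$. By (2.11) and $|x_s|\le2\delta$,

$$\sum_{t>s}|G(y_{ts})|\le C\delta\ \text{ for each }s,\qquad\sum_{s<t}E|G(y_{ts})|\le C/n\ \text{ for each }t .$$

Terms with different $s$ are independent. Hence

$$E\Big|\sum_tD_t-\Theta\Big|^2\le C\delta,\qquad\sum_tE|D_t|^2\le C(\delta+1/n). \tag{2.14}$$

Next we compare $G(Y_t)$ with $D_t$. The function $\Psi=nG$ has $\Psi(0)=\Psi'(0)=0$, $\Psi''(0)=v$, $|\Psi''|\le2$ and $|\Psi'''|\le4\delta$. Consequently

$$|\Psi(y+z)-\Psi(y)-\Psi(z)|\le2|yz|,\qquad|\Psi(y)-vy^2/2|\le\delta|y|^3. \tag{2.15}$$

Fix $K\ge1$. Let $y_{ts}^1=y_{ts}1(|y_{ts}|>K)$, $y_{ts}^0=y_{ts}-y_{ts}^1$ and $Y_t^0=\sum_sy_{ts}^0$. By (2.11) with $y=1/K$,

$$\sum_s|Ey_{ts}^0|\le\sum_sE|y_{ts}^1|\le CK^{1-p},\qquad\sum_sE(y_{ts}^0)^2\le CK^2 .$$

In particular $E|Y_t^0-y_{ts}^0|\le C$ uniformly in $K$, and $E|Y_t^0|^3+\sum_sE|y_{ts}^0|^3\le C_K$. Since $y_{ts}^0y_{ts}^1=0$, the first bound in (2.15) and independence give

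$$E\Big|\Psi(Y_t)-\Psi(Y_t^0)-\sum_s\Psi(y_{ts}^1)\Big|\le2\sum_sE|y_{ts}^1|\,E|Y_t^0-y_{ts}^0|+2\Big(\sum_sE|y_{ts}^1|\Big)^2\le CK^{1-p}.$$

By the second bound in (2.15), $\Psi(Y_t^0)-\sum_s\Psi(y_{ts}^0)$ equals $(v/2)\sum_{s\ne s'}y_{ts}^0y_{ts'}^0$ up to an $L^1$ error $C_K\delta$. Replacing $y_{ts}^0$ in this double sum by $\bar y_{ts}=y_{ts}^0-Ey_{ts}^0$ costs at most $CK^{1-p}$ in $L^1$. As $\Psi(y_{ts}^0)+\Psi(y_{ts}^1)=\Psi(y_{ts})$, we arrive at

$$G(Y_t)=D_t+\frac{v}{2n}F_t+\frac{R_t}n,\qquad F_t=\sum_{s\ne s'}\bar y_{ts}\bar y_{ts'},\qquad E|R_t|\le CK^{1-p}+C_K\delta. \tag{2.16}$$

Now $|EF_tF_{t'}|\le2(\sum_s|E\bar y_{ts}\bar y_{t's}|)^2$. The sum in parentheses is at most $C_K$. It is also at most $2n^{-1}\sum_s|c(t-s)c(t'-s)|$, whose average over $(t,t')$ is at most $2\|c\|_1^2$. Thus

$$EF_t^2\le C_K,\qquad E\Big(\frac1n\sum_tF_t\Big)^2\le C_K\varepsilon^2. \tag{2.17}$$

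Because $|G|\le2$, (2.16) also gives $|G(Y_t)|^2\le C(|D_t|^2+F_t^2/n^2+|R_t|/n)$. Both claims in (2.13) now follow from (2.14), (2.16) and (2.17), on letting $n\to\infty$ and then $K\to\infty$. This proves (a).

*Proof of (b).* By (2.6) and Proposition 2.1, $E\psi(yV)\le C(M(y)+\varepsilon)$ for $0\le y\le1$. Hence

$$nE\{\psi(\xi_0V);\delta<|\xi_0|\le1\}\le CN(c)+C\varepsilon\delta^{-2},$$

$$nE\{\psi(\xi_0V);|\xi_0|>1\}\le CE|V|\le C(N(c)+\varepsilon)^{1/2}.$$

With (2.11), this gives $\int\psi\,d\mathcal L_c\le CN(c)^{1/2}+o(1)$. Since $\mathcal L_c$ has mean zero, the exponent in (a) is bounded in modulus by $2(|\theta|\vee\theta^2)\int\psi\,d\mathcal L_c$. Both claims follow.

*Proof of (c).* Let $\mathcal A(\lambda)=\int\chi(\lambda y)\mathcal L_c(dy)$. A compound Poisson law with Lévy measure $\mathcal L_c$ gives mass at most $C\mathcal A(\lambda)^{-1/2}$ to any interval of length $1/\lambda$, with an absolute constant $C$; see Esseen [7] and Petrov [17, Chapter III]. By (a) and (b), it is therefore enough to show that for each fixed $\lambda\ge1$

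$$\liminf_n\mathcal A(\lambda^2)\ge C^{-1}\lambda^p, \tag{2.18}$$

with $C$ depending only on $p$ and $C_0$.

We first claim that

$$E\chi(yV)\ge C^{-1}(M(y)\wedge1),\qquad y\ge0. \tag{2.19}$$

Let $\bar M(y)=\sum_hE\chi(yc(h)\xi_0)\ge M(y)$. If $\bar M(y)<\gamma_0$, then $y|c(h)|\le\kappa$ for all $h$. Proposition 2.1(a) then gives $\sum_h|1-Ee^{i\theta yc(h)\xi_0}|\le C\bar M(y)$ for $0\le\theta\le1$. Expanding the product that defines $Ee^{i\theta yV}$, we get

$$E(1-\cos\theta yV)\ge\sum_hE\big(1-\cos\theta yc(h)\xi_0\big)-C\bar M(y)^2 .$$

Integrate over $\theta$ and use $\int_0^1(1-\cos\theta z)\,d\theta\asymp\chi(z)$. This gives $E\chi(yV)\ge C^{-1}\bar M(y)$ whenever $\bar M(y)$ is below a small constant. Monotonicity and continuity in $y$ then give (2.19).

Next let $M^\circ(y)=\sum_hE\{\chi(yc(h)\eta_0);\eta_0\le\delta\}$, so that $0\le M(y)-M^\circ(y)\le Cy\varepsilon\delta^{-2}$. By (2.10) and Proposition 2.1,

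$$n\sum_hc(h)^2E(\xi_1'\xi_2'-x_1x_2)^2\le Cn^2\kappa\varepsilon\cdot n^{-3}\delta^{-2}\to0 .$$

So the centring in the first part of (2.4) may be ignored in a lower bound for $\mathcal A$. Together with (2.19), this gives for each fixed $y>0$

$$C\mathcal A(y)\ge nE\{M^\circ(y\eta_0);\eta_0\le\delta\}+nE\{M(y\eta_0)\wedge1;\eta_0>\delta\}-o(1). \tag{2.20}$$

Suppose first that $M(\lambda)\ge\gamma_0$. Then $M^\circ(\lambda)\ge\gamma_0/2$ for large $n$, and

$$M(\lambda^2\eta_0)\ge M^\circ(\lambda^2\eta_0)\ge M^\circ(\lambda)\chi(\lambda\eta_0).$$

So (2.20) gives $C\mathcal A(\lambda^2)\ge\Lambda(\lambda)-o(1)\ge\gamma_0\lambda^p-o(1)$.

Suppose next that $M(\lambda)<\gamma_0$. Then $M(\lambda\eta_0)<\gamma_0$, and Proposition 2.1(b) gives $M(\lambda\eta_0)\ge\gamma_0\lambda^pM(\eta_0)$. Hence $N(\lambda c)\ge\gamma_0\lambda^p/2$. Splitting $N(\lambda c)$ according to whether both factors are at most $\delta$, we get

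$$N(\lambda c)\le nE\{M^\circ(\lambda\eta_0);\eta_0\le\delta\}+2nE\{M(\lambda\eta_0);\eta_0>\delta\}\le C\mathcal A(\lambda)+o(1).$$

Since $\mathcal A(\lambda^2)\ge\mathcal A(\lambda)$, (2.18) holds in both cases. $\square$

## 3. The case of an unknown spectral density

In applications $f$ is estimated, or is specified only near one frequency. The next theorem shows that the shifted statistics tolerate such errors. The reason is that a random shift makes errors at different frequencies orthogonal.

Given positive random variables $\hat f_j$, put $\hat S_l=\sum_jb_j^{(l)}I_j/\hat f_j$. Let $\hat F$ be the empirical distribution function of $\hat S_l$, $l\in\mathbb Z_n$, and let $\hat q(x)=\inf\{y:\hat F(y)\ge x\}$.

**Theorem 3.1.** *Suppose (A), (B) and (C) hold. Assume that for some nonrandom $\omega_j>0$,*

$$\max_{j\le\nu}\ \omega_j^{-1}|f_j/\hat f_j-1|=O_p(1),\qquad\sum_j|\beta_j|^2\omega_j^2=o(\sigma^2). \tag{3.1}$$

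*Let $\hat S=S_{n,X}+o_p(s_n)$. Then $\hat F(\hat S)\to_D\mathrm{Uniform}(0,1)$, and for every $\gamma\in(0,1)$,*

$$P\big(\hat q(\gamma/2)\le\hat S<\hat q(1-\gamma/2)\big)\to1-\gamma,\qquad\hat q(1-\gamma/2)-\hat q(\gamma/2)\asymp_ps_n .$$

We apply this to the local Whittle estimator with bandwidth $m\le\nu$. Let $\ell_j=\log j-m^{-1}\sum_{k\le m}\log k$ for $1\le j\le\nu$. The estimator $\hat d$ minimizes the convex function $z\mapsto\sum_{j\le m}e^{2z\ell_j}I_j$ over $\mathbb R$. The proof below shows that the minimizer exists with probability tending to one. Take $b_j=-\ell_j1(j\le m)$, form $b_j^{(l)}$ as in (1.3), and set

$$\Delta_l=\frac{\sum_{j\le\nu}b_j^{(l)}j^{2\hat d}I_j}{2\sum_{j\le m}\ell_j^2j^{2\hat d}I_j},\qquad l\in\mathbb Z_n .$$

With $q^*(x)$ the empirical quantile function of the $\Delta_l$, define

$$\mathcal I_n=\big(\hat d-q^*(1-\gamma/2),\ \hat d-q^*(\gamma/2)\big].$$

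This interval is computed from the data, $m$ and $\gamma$ alone.

**Theorem 3.2.** *Suppose (A) and (B) hold and, for some $f_0>0$ and $\rho\in(0,2]$,*

$$f(u)=f_0u^{-2d}\big(1+O(u^\rho)\big)\ \ (u\downarrow0),\qquad m\to\infty,\qquad m^{1/p}(m/n)^\rho\to0. \tag{3.2}$$

*Then, for every $\gamma\in(0,1)$,*

$$\sup\big|P(d\in\mathcal I_n)-(1-\gamma)\big|\to0,$$

*where the supremum is over all innovation laws satisfying (A). Moreover,*

$$\operatorname{length}(\mathcal I_n)\asymp_p\frac\sigma m,\qquad|\hat d-d|\asymp_p\frac\sigma m,\qquad C^{-1}m^{-1/p}\le\frac\sigma m\le Cm^{-1/2}.$$

**Proof of Theorem 3.1.** By Parseval's identity in $l$, (2.3) and (3.1),

$$\frac1n\sum_l\Big(\frac{\hat S_l-S_{n,l}}{s_n}\Big)^2\le\frac1{4\sigma^2}\sum_j|\beta_j|^2\Big(\frac{f_j}{\hat f_j}-1\Big)^2|W_j|^4=o_p(1).$$

So Theorem 2.1(ii) holds for $(\hat S,\hat S_{L_1},\dots,\hat S_{L_R})$. As in the proof of Theorem 2.1(iii), $\hat F(\hat S)$ is asymptotically uniform. The coverage statement follows, because $\hat q(x)\le y$ is equivalent to $\hat F(y)\ge x$.

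If $|\hat q(x)|>Ks_n$, then given the data $|\hat S_{L_1}|>Ks_n$ with probability at least $x\wedge(1-x)$. Tightness thus gives $\hat q(x)=O_p(s_n)$. If $\hat q(1-\gamma/2)-\hat q(\gamma/2)\le zs_n$, then given the data $|\hat S_{L_1}-\hat S_{L_2}|\le zs_n$ with probability at least $(1-\gamma)^2$. Since the limit points have no ties, this gives the lower bound on the length. $\square$

**Proof of Theorem 3.2.** Fix any sequence of laws satisfying (A). For $j\le m$ we have $|\ell_j|\le\log m$. Also $\sum_{j\le m}\ell_j^2\sim m$, $\sum_{j\le m}\ell_j^4=O(m)$ and $\Upsilon\asymp\log m$. By (1.5), $\|B\|_1=O(\log^2m)$ and $\|B\|_p\ge C^{-1}m^{1-1/p}$. So (C) holds, and Theorem 2.1(i) gives

$$C^{-1}m^{1-1/p}\le\sigma\le Cm^{1/2}. \tag{3.3}$$

Write $f_j=f_0u_j^{-2d}(1+\epsilon_j)$. By (B), $f$ is bounded outside every neighbourhood of zero. Hence $|\epsilon_j|\le Cu_j^\rho$ for all $j\le\nu$. The error $\Delta=\hat d-d$ is the zero of the increasing function

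$$U(z)=\sum_{j\le m}\ell_je^{2z\ell_j}(1+\epsilon_j)|W_j|^2 .$$

By the Cauchy–Schwarz inequality and (2.3), $\sum_{j\le m}|\ell_j\epsilon_j||W_j|^2=O_p(m(m/n)^\rho)$. This is $o_p(\sigma)$ by (3.2) and (3.3). Therefore

$$-U(0)=n\kappa^{-2}S_{n,X}+o_p(\sigma),\qquad|U(0)|\asymp_p\sigma .$$

By (2.1) with $q=2$ and (2.2), $U'(0)\asymp_pm$. Furthermore, $U'(z)/U'(0)\to1$ uniformly on $|z|\le m^{-1/4}$. So with probability tending to one $U$ has its unique zero in this range, and

$$|\Delta|\asymp_p\sigma/m,\qquad\hat S:=\kappa^2n^{-1}U'(\Delta)\,\Delta=S_{n,X}+o_p(s_n). \tag{3.4}$$

Take $\hat f_j=f_0u_j^{-2d}e^{-2\Delta\ell_j}$, which is proportional to $j^{-2\hat d}$. Then $\hat S_l=\kappa^2n^{-1}U'(\Delta)\,\Delta_l$. Thus $\hat S$ and the $\hat S_l$ are the same positive multiple of $\hat d-d$ and the $\Delta_l$. All claims will follow from Theorem 3.1 once (3.1) is verified.

We have $f_j/\hat f_j=(1+\epsilon_j)e^{2\Delta\ell_j}$, and $0\le\ell_j\le1+\log(j/m)$ for $j>m$. By (3.3) and (3.4), the first part of (3.1) holds with

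$$\omega_j=u_j^{\rho/2}+\frac\sigma m\big\{\log m+(j/m)^{1/4}\big\}.$$

For the second part, Parseval's identity gives $\sum_j|\beta_j|^2\le Cm$. Since $B(0)=0$, summation by parts gives

$$(1-e^{iu_j})\beta_j=\frac4n\sum_{h=1}^\nu\{B(h)-B(h-1)\}e^{ihu_j}-\frac4nB(\nu)e^{i(\nu+1)u_j}.$$

The squared moduli of the first term add up over $j$ to at most $C\sum_jb_j^2u_j^2\le Cm(m/n)^2$. By (1.5), $|B(\nu)|\le C\log m$. Hence

$$|\beta_j|\le\frac{m\,g_j+C\log m}{j},\qquad\text{where }\sum_jg_j^2\le Cm .$$

Using this bound for $j>m$, and $\rho\le2$, we obtain

$$\sum_j|\beta_j|^2\omega_j^2\le C\Big\{m(m/n)^\rho+1+\sigma^2\frac{\log^2m}m\Big\}.$$

The right side is $o(\sigma^2)$, because $m(m/n)^\rho=o(\sigma)$ and $\sigma\to\infty$. The sequence of laws was arbitrary, so the convergence of the coverage probability is uniform. $\square$

**Remark 3.1.** In the classical case the procedure agrees with the normal approximation. Let the innovation law be fixed, with $E\zeta_0^4<\infty$, and consider the weights $\sum_r\theta_rb_j^{(L_r)}$. Under (C), their maximum and their sum are $o_p(|b|_2)$. Their sum of squares is $(\sum_r\theta_r^2+o_p(1))|b|_2^2$, because $\sum|\beta_j|^2=2|b|_2^2$ and $\sum|\beta_j|^4=o(|b|_2^4)$. So (2.1) and the central limit theorem of [10, Lemma 2.2] show that the coordinates in Theorem 2.1(ii) are asymptotically i.i.d. normal. Then $\mathcal I_n$ is asymptotically equivalent to Robinson's interval $\hat d\pm z_{1-\gamma/2}/(2\sqrt m)$.

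**Remark 3.2.** We have $\sum|\beta_j|^2=4\|B\|_2^2\le4n^{2/p-1}\|B\|_p^2$. So (3.1) holds for all weights satisfying (C) if

$$\max_j|f_j/\hat f_j-1|=o_p(n^{1/2-1/p}).$$

A parametric fit with uniform relative error $O_p(n^{-1/2}\log n)$ is accurate enough for every $p>1$.

**Remark 3.3.** The procedure does not use $p$, but the admissible bandwidths in (3.2) depend on it. Any $m\to\infty$ with $m(m/n)^\rho=O(1)$ is admissible for all $p>1$. We do not claim that (C) is necessary. Innovations with infinite mean and dependent innovations are not covered.

**Example 3.1.** Let $\{X_t\}$ be a causal ARFIMA process with $-1/2<d<1-1/p$, whose moving average polynomial has no zero on the unit circle. Then $a_{k+1}-a_k=O(k^{d-2})$, $|A(u)|\asymp u^{-d}$ and $f(u)=f_0u^{-2d}(1+O(u^2))$. So (B) holds, and Theorem 3.2 applies with $\rho=2$.

**Example 3.2.** Let $\zeta_0$ be centred with $P(|\zeta_0|>x)\asymp x^{-\alpha}$, $1<\alpha<2$, and take $p=\alpha$. This includes stable and Student laws. It also includes multiples of a variable with values $\pm2^{k/\alpha}$, each of probability $2^{-k-1}$, $k\ge1$, which belongs to no domain of attraction.

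Here $nP(\eta_0>y)\le Cy^{-\alpha}$ and $\Lambda(y)\le C(y^2\wedge y^\alpha)$. Therefore $nE\Lambda(z\eta_0)\le Cz^\alpha\log(2+z)$. For the local Whittle weights, (1.5) gives $\max|B|\le Cm$ and $\|B\|_\alpha^\alpha\le Cm^{\alpha-1}\log m$. Thus $1=N(B/\sigma)\le C\sigma^{-\alpha}m^{\alpha-1}\log^2m$.

Under the assumptions of Theorem 3.2, $\mathcal I_n$ therefore has length of order $m^{-1/\alpha}$, up to a logarithmic factor. It is shorter than the normal interval by a power of $m$, and its coverage still tends to $1-\gamma$.

## References

[1] Athreya, K.B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

[2] Bhansali, R.J., Giraitis, L. and Kokoszka, P.S. (2007). Approximations and limit theory for quadratic forms of linear processes. *Stochastic Process. Appl.* **117** 71–95.

[3] Can, S.U., Mikosch, T. and Samorodnitsky, G. (2010). Weak convergence of the function-indexed integrated periodogram for infinite variance processes. *Bernoulli* **16** 995–1015.

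[4] Cavaliere, G., Georgiev, I. and Taylor, A.M.R. (2016). Sieve-based inference for infinite-variance linear processes. *Ann. Statist.* **44** 1467–1494.

[5] Dahlhaus, R. and Janas, D. (1996). A frequency domain bootstrap for ratio statistics in time series analysis. *Ann. Statist.* **24** 1934–1963.

[6] Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* **14** 533–558.

[7] Esseen, C.G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

[8] Feller, W. (1967). On regular variation and local limit theorems. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **II**, Part 1, 373–388.

[9] Franke, J. and Härdle, W. (1992). On bootstrapping kernel spectral estimates. *Ann. Statist.* **20** 121–145.

[10] Giraitis, L. and Koul, H.L. (2013). On asymptotic distributions of weighted sums of periodograms. *Bernoulli* **19** 2389–2413.

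[11] Jach, A., McElroy, T. and Politis, D.N. (2012). Subsampling inference for the mean of heavy-tailed long-memory time series. *J. Time Series Anal.* **33** 96–111.

[12] Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* **14** 902–915.

[13] Klüppelberg, C. and Mikosch, T. (1996). The integrated periodogram for stable processes. *Ann. Statist.* **24** 1855–1879.

[14] Kokoszka, P.S. and Taqqu, M.S. (1996). Parameter estimation for infinite variance fractional ARIMA. *Ann. Statist.* **24** 1880–1913.

[15] Lotwick, H.W. and Silverman, B.W. (1982). Methods for analysing spatial processes of several types of points. *J. Roy. Statist. Soc. Ser. B* **44** 406–413.

[16] Mikosch, T., Gadrich, T., Klüppelberg, C. and Adler, R.J. (1995). Parameter estimation for ARMA models with infinite variance innovations. *Ann. Statist.* **23** 305–326.

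[17] Petrov, V.V. (1975). *Sums of Independent Random Variables*. Berlin: Springer.

[18] Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* **23** 1630–1661.

[19] Subba Rao, S. (2018). Orthogonal samples for estimators in time series. *J. Time Series Anal.* **39** 313–337.
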